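\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\catC}{\mathbf{C}}
\newcommand{\Free}{\mathbf{Free}}
\newcommand{\ML}{\mathbb{L}}
\newcommand{\MH}{\mathbb{H}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Vin}{V^{\mathrm{in}}}
\newcommand{\Vnin}{V^{\mathrm{nin}}}
\newcommand{\Vout}{V^{\mathrm{out}}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\cp}{\mathrm{copy}}

\title{\textbf{A Short Proof of the Characterisation of\\ Mechanism-Level Causal Abstraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

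\begin{document}
\maketitle

\begin{abstract}
A causal abstraction is \emph{mechanism-level} when each high-level mechanism is implemented by a diagram of low-level ones, compatibly with all Do-interventions. Lorenz and Tull characterise these abstractions by graph conditions, which depend on whether diagrams are compared in a free Cartesian, Markov or cd-category. We give a short proof that treats the three cases together. It rests on one test, in terms of the \emph{live} boxes of a diagram, for whether that diagram equals a normalised network diagram. The test has three clauses, and each becomes one of the graph conditions. We obtain the Cartesian and Markov cases exactly as originally stated. The cd case is false as stated, as we show by an example with four low-level variables. Its `fullness' condition must ask for paths that avoid all other blocks of the partition, and with this correction we prove the whole equivalence there too.
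\end{abstract}

\section{Introduction}\label{sec:intro}

A causal explanation of a complicated system usually has far fewer variables than the system itself. The theory of \emph{causal abstraction} says when such an explanation is legitimate \cite{RWB17,BH19,GIZ25}. In a \emph{constructive} abstraction, each variable $X$ of a high-level model $\MH$ is assigned a block $\pi(X)$ of variables of a low-level model $\ML$, and intervening on blocks must have the effects that $\MH$ predicts.

One may hope for more: that each mechanism of $\MH$ is carried out by a definite piece of $\ML$, and that the pieces fit together as the mechanisms do. Lorenz and Tull call such abstractions \emph{mechanism-level}. Their main characterisation theorem \cite[Thm.~51]{LT26} says that whether a constructive abstraction is of this kind depends only on the two DAGs and on $\pi$, and gives explicit conditions.

\paragraph{Three categories, one argument.}
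The theorem has three versions, because `fitting together' is an equation between string diagrams, and this can be read in a free Cartesian, Markov or cd-category. The proof in \cite[App.~A.1]{LT26} begins with a four-part lemma, containing different uniqueness results for the cd and Cartesian settings. It then argues necessity and sufficiency for each of the three settings, and constructs the implementing functor by a further factorisation argument. We replace this case analysis by the following observation.

\begin{center}
\fbox{\parbox{0.78\textwidth}{\centering A diagram can fail to be a normalised network diagram in three ways,\\ and each graph condition rules out one of them.}}
\end{center}

\noindent Specifically, this note offers:
\begin{itemize}
\item \emph{A recognition test}: a necessary and sufficient condition for a diagram to equal a normalised network diagram, in each of the three categories (Lemma~\ref{lem:test}). This is the only place where we rewrite diagrams.
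\item \emph{A uniform proof}: applying the test to a single query finds the functor and the first graph condition, in all three settings at once. The other two conditions are read off from a list of boxes (Proposition~\ref{prop:syntax}).
\item \emph{A corrected cd case}: the third condition produced by the test, which we call \emph{direct fullness}, is stronger than the fullness of \cite{LT26}. The change cannot be avoided (Example~\ref{ex:counter}), and we prove every implication of the original statement that is true (Remark~\ref{rem:survives}).
\end{itemize}

\paragraph{Related work.}
The theorem, its setting and the only earlier proof we know are due to Lorenz and Tull \cite{LT26}, who build on the diagrammatic treatment of causal models in \cite{JKZ19,LT23}. We assume none of their results, but keep several of their ideas: the uniqueness of normalised network diagrams, the description by paths of the boxes implementing a mechanism, the link between extra-simplicity and repeated boxes, and the final cancellation of discarded inputs.

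Englberger and Dhami \cite{ED25} also describe abstractions by functors between free Markov categories, and relate them to deleting and merging vertices of a DAG; see \cite[App.~C.1]{LT26} for how the two accounts compare. Related conditions on paths between blocks appear in the theory of cluster DAGs and partial cluster DAGs \cite{ARTB23,SZ24}. Fan and Zhang \cite{FZ26} address the different question of when an abstraction is constructive at all.

Our one outside ingredient is the standard description of free cd-categories by term graphs, due to Corradini and Gadducci \cite{CG99} and, in the many-sorted form used here, to Fritz and Liang \cite{FL23}. The two moves on diagrams below are the garbage collection and collapsing of term graph rewriting \cite{CG99,Plu99}. The first is also how \cite{FL23} construct free Markov categories.

\subsection{Overview}\label{subsec:overview}

Each Do-query of a causal model has a \emph{normalised network diagram}, which computes the variables needed for the outputs, each exactly once. A mechanism-level abstraction substitutes a low-level diagram for every box of a high-level one, and the result has to equal a normalised network diagram again. Call a box \emph{live} if it has a path to an output. The table shows what can go wrong.

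\begin{center}
\begin{tabular}{l|l|l}
Defect & Harmless in & Absent when $\pi$ is\\ \hline
a live box recomputes an input & no setting & simple\\
two live boxes compute one variable & Cartesian & extra-simple\\
some box is not live & Cartesian, Markov & directly full
\end{tabular}
\end{center}

Sections~\ref{sec:diagrams} and~\ref{sec:models} fix the definitions and Section~\ref{sec:abstraction} states the theorem. The entire proof is in Section~\ref{sec:proof}. Section~\ref{sec:discussion} records two by-products, and Appendix~\ref{app:comparison} compares our statement with the original.

\section{Diagrams and free categories}\label{sec:diagrams}

A \emph{cd-category} \cite{CJ19} is a symmetric monoidal category whose objects carry commutative comonoids $(\cp_A,\del_A)$, compatibly with $\otimes$. A morphism $f$ is a \emph{channel} if $\del\circ f=\del$, and \emph{deterministic} if $\cp\circ f=(f\otimes f)\circ\cp$. The category is \emph{Markov} \cite{Fri20} if all morphisms are channels, and \emph{Cartesian} if all are deterministic channels. A \emph{cd-functor} is a symmetric monoidal functor preserving $\cp$ and $\del$. Natural transformations are always monoidal, with deterministic channels as components. We suppress coherence isomorphisms and reorderings of factors, so that a set of variables stands for their tensor product.

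An \emph{open DAG} $G$ is a finite DAG on a vertex set $V$, with a set $\Vin$ of parentless vertices called \emph{inputs}. We put $\Vnin=V\setminus\Vin$. The signature of $G$ has the vertices as objects and a generator $c_v\colon\Pa(v)\to v$ for each $v\in\Vnin$.

\begin{definition}[Diagram]
For lists $S,O$ of vertices, a \emph{diagram} $D\colon S\to O$ is a finite acyclic arrangement of wires and boxes, labelled by vertices, such that:
\begin{itemize}
\item a box has a label $v\in\Vnin$, \emph{reads} one wire labelled $u$ for each $u\in\Pa(v)$, and \emph{produces} one wire labelled $v$;
\item each entry of $S$ has its own input wire with that label, produced by no box, and every other wire is produced by exactly one box;
\item each entry of $O$ designates a wire with that label as an output.
\end{itemize}
\end{definition}

Copying and discarding are implicit, since a wire may be used any number of times, or not at all. The free cd-category on the signature has as morphisms the isomorphism classes of diagrams, composed by plugging outputs into inputs and tensored by disjoint union \cite[Defs.~3.6, 3.7 and Cor.~4.8]{FL23}.

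The free Markov category is its quotient by the equations $\del\circ c_v=\del$, and the free Cartesian category is the further quotient by $\cp\circ c_v=(c_v\otimes c_v)\circ\cp$. Applied inside a diagram, these equations are respectively the following \emph{moves}.\footnote{Every move arises in this way, since by acyclicity a box, or a pair of boxes reading the same wires, can be isolated as one layer of a diagram.}
\begin{itemize}
\item \emph{Delete} a box, together with the wire it produces, if that wire is neither read nor an output.
\item \emph{Merge} two boxes, together with the wires they produce, if they have the same label and read the same wires.
\end{itemize}
We fix a \emph{structure type}, which is cd, Markov or Cartesian, and write $\Free(G)$ for the corresponding free category. The \emph{available} moves are none, deletion, or both, respectively. Two diagrams are equal in $\Free(G)$ exactly when a chain of available moves and their inverses joins them. A cd-functor between two such categories acts by substituting diagrams for boxes.

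\section{Causal models and queries}\label{sec:models}

From now on the inputs $S$ and outputs $O$ of a diagram are subsets of $V$, which may overlap. All paths are directed and may have length zero. In a path of boxes, each box reads the wire produced by the one before.

\begin{definition}[Normalised network diagram]
A box is \emph{live} if a path leads from it to a box producing an output, and \emph{dead} otherwise. A \emph{normalised network diagram} is a diagram whose wires have distinct labels and whose boxes are all live.
\end{definition}

For $S,O\subseteq V$ put
\[
\An(S,O)=\{v\in V\mid \text{some path in $G$ from $v$ to $O$ has no vertex in $S$}\}.
\]
The set $S\cup\An(S,O)$ contains $O$ and all parents of vertices in $\An(S,O)$. So whenever $\An(S,O)\cap\Vin=\emptyset$ there is a normalised network diagram
\[
N(S,O)\colon S\to O
\]
with one wire for each vertex of $S\cup\An(S,O)$ and one box for each vertex of $\An(S,O)$.

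\begin{definition}[Causal model]
A \emph{causal model} $\mathbb{M}$ in a cd-category $\catC$ consists of an open DAG $G$, a set $\Vout\subseteq V$ of outputs, and an interpretation of the vertices as objects and the $c_v$ as channels of $\catC$. For the Cartesian type these channels must be deterministic. We write $\sem{-}_{\mathbb{M}}\colon\Free(G)\to\catC$ for the resulting cd-functor.

A \emph{query} is a pair $(S,O)$ with $\Vin\subseteq S\subseteq V$ and $O\subseteq\Vout$. Its diagram is $N(S,O)$.
\end{definition}

These are the abstract Do-queries of \cite{LT26}, with the inputs of the model counted in $S$. For a causal Bayesian network, $\sem{N(S,O)}$ is $P(O\mid\Vin,\mathrm{Do}(S\setminus\Vin))$.

\section{Mechanism-level abstraction}\label{sec:abstraction}

Let $\ML$ and $\MH$ be causal models in $\catC$, whose data we mark by subscripts $L$ and $H$. A \emph{partition} $\pi$ assigns to the $X\in V_H$ pairwise disjoint \emph{blocks} $\pi(X)\subseteq V_L$, with
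\[
\pi(\Vin_H)=\Vin_L,\qquad \pi(\Vout_H)\subseteq\Vout_L .
\]
Here $\pi$ is extended to sets by taking unions. Blocks may be empty, and need not cover $V_L$.

\begin{definition}[Constructive and mechanism-level abstraction {\cite{BH19,LT26}}]
A \emph{constructive abstraction} $(\pi,\tau)$ is a partition together with deterministic channels $\tau_X\colon\sem{\pi(X)}_\ML\to\sem{X}_\MH$, which along with their tensor products are epic, such that for all high-level queries\footnote{It is equivalent to ask this only for $O=\Vout_H$. The other cases follow by discarding outputs, since the $\tau_X$ and all mechanisms are channels.}
\begin{equation}\label{eq:consistency}
\tau_O\circ\sem{N_L(\pi(S),\pi(O))}_\ML=\sem{N_H(S,O)}_\MH\circ\tau_S .
\end{equation}
A \emph{mechanism-level abstraction} $(\pi,F,\tau)$ has in addition a cd-functor $F\colon\Free(G_H)\to\Free(G_L)$ with $F(X)=\pi(X)$, such that
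\begin{align}
F(N_H(S,O))&=N_L(\pi(S),\pi(O)) &&\text{for all high-level queries $(S,O)$,}\label{eq:square}\\
\tau_X\circ\sem{F(c_X)}_\ML&=\sem{c_X}_\MH\circ\tau_{\Pa(X)} &&\text{for all $X\in\Vnin_H$.}\label{eq:natural}
\end{align}
\end{definition}

Deterministic channels commute with copying and discarding, so \eqref{eq:natural} says exactly that $\tau$ is a natural transformation $\sem{F(-)}_\ML\Rightarrow\sem{-}_\MH$.

\begin{definition}[Graph conditions]\label{def:conditions}
For $X\in V_H$ let $\alpha(X)=\An_L(\pi(\Pa(X)),\pi(X))$. A partition $\pi$ is:
\begin{itemize}
\item \emph{simple} if $\alpha(X)\cap\pi(Y)=\emptyset$ whenever $X\neq Y$;
\item \emph{extra-simple} if $\alpha(X)\cap\alpha(Y)=\emptyset$ whenever $X\neq Y$;
\item \emph{directly full} if, for each edge $Y\to X$ of $G_H$ with $Y\in\Vnin_H$, every vertex of $\pi(Y)$ has a path to $\pi(X)$ meeting no block other than these two, that is,
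\begin{equation}\label{eq:full}
\pi(Y)\subseteq\An_L\big(\pi(V_H\setminus\{X,Y\}),\pi(X)\big).
\end{equation}
\end{itemize}
\end{definition}

Since $\pi(X)\subseteq\alpha(X)$, an extra-simple partition is simple. For $X\in\Vin_H$ we have $\alpha(X)=\pi(X)$, because low-level inputs have no parents.

\begin{definition}[Well-behavedness]
A partition is \emph{well-behaved} if it is simple (Cartesian type), extra-simple (Markov type), or extra-simple and directly full (cd type). A cd-functor $F\colon\Free(G_H)\to\Free(G_L)$ is \emph{well-behaved} if $X\mapsto F(X)$ is a well-behaved partition and each $F(c_X)$ equals a normalised network diagram.
\end{definition}

We can now state the result. It is \cite[Thm.~51]{LT26}, with direct fullness in place of fullness for the cd type.

\begin{theorem}\label{thm:main}
Suppose that $\Vnin_H\subseteq\Vout_H$, and that for each $v\in\Vin_L$ the equation $f\otimes\del_{\sem{v}}=g\otimes\del_{\sem{v}}$ in $\catC$ implies $f=g$. (The latter holds if each such $\sem{v}$ has a normalised state.) Then for each structure type the following data are equivalent:
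\begin{enumerate}
\item a mechanism-level abstraction $(\pi,F,\tau)$;
\item a constructive abstraction $(\pi,\tau)$ with $\pi$ well-behaved;
\item a well-behaved cd-functor $F$ and an epic natural transformation $\tau\colon\sem{F(-)}_\ML\Rightarrow\sem{-}_\MH$.
\end{enumerate}
The correspondence keeps $\pi$ and $\tau$ fixed, and $F$ is determined by
\[
F(c_X)=N_X:=N_L(\pi(\Pa(X)),\pi(X)).
\]
\end{theorem}

\section{Proof of the characterisation}\label{sec:proof}

\subsection{Recognising network diagrams}

A diagram $D\colon S\to O$ is a normalised network diagram precisely when:
\begin{itemize}
\item[(N1)] no live box has its label in $S$;
\item[(N2)] distinct live boxes have distinct labels;
\item[(N3)] every box is live.
\end{itemize}
Call $D$ \emph{admissible} if it satisfies (N1) for the Cartesian type, (N1) and (N2) for the Markov type, or all three for the cd type.

\begin{lemma}\label{lem:test}
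Let $D\colon S\to O$ be a diagram.
\begin{enumerate}
\item[(a)] If $D$ satisfies \textup{(N1)}, the set of labels of its live boxes is $\An(S,O)$. In particular, if $D$ is a normalised network diagram then it is $N(S,O)$.
\item[(b)] $D$ equals a normalised network diagram in $\Free(G)$ if and only if $D$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The boxes on a path to an output are all live, so their labels form a path to $O$ in $G$ avoiding $S$. Conversely, any such path in $G$ can be traced backwards in $D$ from its output: a wire labelled $v\notin S$ is produced by a box labelled $v$, and this box reads a wire for each parent of $v$. For the last claim, a diagram whose wires have distinct labels is determined by $S$, $O$ and the labels of its boxes.

(b) A deletion leaves the live boxes unchanged. A merge replaces two boxes by one with the same label, which is live iff one of the two was. As the two read the same wires, no other box changes status. So an available move neither creates nor destroys admissibility, which gives `only if'.

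Conversely, apply available moves to an admissible $D$ for as long as possible. This stops, since each move removes a box, and the result is admissible. It satisfies (N3): either admissibility says so, or deletion is available and would apply to the last dead box in a topological order. It satisfies (N2) by admissibility, unless the type is Cartesian. In that case suppose some label is carried by two wires, and take the first such label $v$ in a topological order of $G$. By (N1) and (N3) we have $v\notin S$, so both wires are produced by boxes. By the choice of $v$ these boxes read the same wires and could be merged, a contradiction.
\end{proof}

\subsection{Substituting network diagrams}

\begin{proposition}\label{prop:syntax}
Suppose $\Vnin_H\subseteq\Vout_H$. Let $\pi$ be a partition and $F\colon\Free(G_H)\to\Free(G_L)$ a cd-functor with $F(X)=\pi(X)$. Then \eqref{eq:square} holds if and only if $F$ is well-behaved.
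\end{proposition}

\begin{proof}
\emph{Both sides imply that $\pi$ is simple and $F(c_X)=N_X$ for all $X\in\Vnin_H$.} For well-behaved $F$ this follows from Lemma~\ref{lem:test}(a). Suppose instead that \eqref{eq:square} holds. For $X\in\Vnin_H$ we have
\begin{equation}\label{eq:onebox}
N_H(S,\{X\})=c_X\otimes\del_{S\setminus\Pa(X)}
\qquad\text{whenever }\ \Vin_H\cup\Pa(X)\subseteq S\subseteq V_H\setminus\{X\}.
\end{equation}
Take $S=V_H\setminus\{X\}$, and let $D$ be a diagram representing $F(c_X)$. By \eqref{eq:square} and Lemma~\ref{lem:test}(b), the diagram $D\otimes\del\colon\pi(S)\to\pi(X)$ is admissible. It has the same boxes and the same live boxes as $D$. Hence $D$ is admissible and has no live box labelled in $\pi(S)$. The lemma now gives $F(c_X)=N_X$ and $\alpha(X)\cap\pi(S)=\emptyset$. As $\alpha(X)=\pi(X)$ for inputs $X$, the partition is simple.

\medskip
We may therefore assume these two facts. Then $F(N_H(S,O))$ is represented by the diagram $D(S,O)\colon\pi(S)\to\pi(O)$ in which each box $X$ of $N_H(S,O)$ is replaced by a copy of $N_X$, which we call \emph{piece $X$}. Its boxes are the pairs
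\[
(X,v)\quad\text{with } X\in\An_H(S,O)\text{ and } v\in\alpha(X),
\]
and $(X,v)$ has label $v$. Every box has a path to a box producing an output of its own piece, so all boxes of piece $X$ are live if $X\in O$. By Lemma~\ref{lem:test}, equation \eqref{eq:square} says that every $D(S,O)$ is admissible. The following three claims thus complete the proof.

\medskip
\emph{\textup{(N1)} holds for all queries.} If $X\in\An_H(S,O)$ then $X\notin S$, so $\alpha(X)\cap\pi(S)=\emptyset$ by simplicity.

\medskip
\emph{\textup{(N2)} holds for all queries iff $\pi$ is extra-simple.} If the sets $\alpha(X)$ are disjoint, no two boxes share a label. Conversely, in $D(\Vin_H,\Vnin_H)$ every piece occurs and every box is live, so (N2) makes the $\alpha(X)$ with $X\in\Vnin_H$ disjoint. Pairs involving an input are covered by simplicity.

\medskip
\emph{\textup{(N3)} holds for all queries iff $\pi$ is directly full.} For an edge $Y\to X$ with $Y\in\Vnin_H$, the diagram $D_{YX}:=D(V_H\setminus\{X,Y\},\{X\})$ consists of piece $Y$ plugged into piece $X$. It satisfies (N3) iff the boxes $(Y,v)$ with $v\in\pi(Y)$ are live. By simplicity no other box has a label in $\pi(Y)$, so by Lemma~\ref{lem:test}(a) this is exactly \eqref{eq:full}. That proves `only if'.

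Conversely, let $\pi$ be directly full. If both ends of an edge $Y\to X$ lie in $\An_H(S,O)$, their pieces are joined in $D(S,O)$ as they are in $D_{YX}$, so each box of piece $Y$ has a path to a box of piece $X$. Every vertex of $\An_H(S,O)$ has a path to $O$ inside $\An_H(S,O)$. Following that path from piece to piece shows that every box is live.
\end{proof}

\subsection{Adding the semantics}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(1)\Rightarrow(2)$: By Proposition~\ref{prop:syntax}, $F$ is well-behaved, and hence so is $\pi$.

$(2)\Rightarrow(3)$: Since $\pi$ is simple and $\Vin_L=\pi(\Vin_H)$, the set $\alpha(X)$ contains no input when $X\in\Vnin_H$. So $N_X$ exists, and by freeness $c_X\mapsto N_X$ defines a well-behaved cd-functor $F$. By Lemma~\ref{lem:test}(a) it is the only one with $F(X)=\pi(X)$, and by Proposition~\ref{prop:syntax} it satisfies \eqref{eq:square}. Using \eqref{eq:square}, \eqref{eq:onebox} and $\del\circ\tau=\del$, equation \eqref{eq:consistency} for the query $(\Vin_H\cup\Pa(X),\{X\})$ reads
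\[
\big(\tau_X\circ\sem{F(c_X)}_\ML\big)\otimes\del_{\sem{R}}
=\big(\sem{c_X}_\MH\circ\tau_{\Pa(X)}\big)\otimes\del_{\sem{R}},
\qquad R=\pi(\Vin_H\setminus\Pa(X))\subseteq\Vin_L .
\]
Cancelling the discards one at a time gives \eqref{eq:natural}.

$(3)\Rightarrow(1)$: Put $\pi(X)=F(X)$. Proposition~\ref{prop:syntax} gives \eqref{eq:square}. Naturality of $\tau$ at $N_H(S,O)$ is then \eqref{eq:consistency}, and naturality at $c_X$ is \eqref{eq:natural}.

No step changes $\pi$ or $\tau$, and $\pi$ determines $F$, so these passages are bijections.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Few queries suffice.}
Equation \eqref{eq:square} ranges over exponentially many queries, but the proof of necessity used very few. For the Cartesian type it used only $(V_H\setminus\{X\},\{X\})$ for each non-input $X$. The Markov type added the single query $(\Vin_H,\Vnin_H)$, and the cd type added at most one more for each edge of $G_H$. A functor respecting these queries therefore respects all of them.

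\paragraph{Where the hypotheses enter.}
Proposition~\ref{prop:syntax} concerns the two DAGs alone, and needs $\Vnin_H\subseteq\Vout_H$ only so that the pairs just listed are queries. Cancellation in $\catC$ is used once, in $(2)\Rightarrow(3)$. That $\tau$ is epic is never used, so the theorem also holds with this requirement dropped from all three items.

\appendix

\section{Comparison with Lorenz and Tull}\label{app:comparison}

Our $F$ is the functor $\pi^S$ of \cite{LT26}, and `well-behaved' abbreviates their `structurally well-behaved'. The first two conditions of Definition~\ref{def:conditions} are theirs; their appendix calls them strong and extra strong. The statements differ only in the third condition, and hence only for the cd type.

They call $\pi$ \emph{full} if, for each edge $Y\to X$ with $Y\in\Vnin_H$, every vertex of $\pi(Y)$ has some path to $\pi(X)$ in $G_L$. Such a path may cross a third block, and an intervention on that block then cuts it.

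\begin{example}[Fullness is not sufficient]\label{ex:counter}
We work with finite sets and stochastic matrices. Neither model has inputs, and all variables are outputs. The model $\ML$ has independent uniform bits $x,x'$ as roots, and
\[
y=x\oplus x',\qquad z=x'\oplus y,
\]
with $\Pa(y)=\{x,x'\}$ and $\Pa(z)=\{x',y\}$. The model $\MH$ has a uniform root $X=(X_1,X_2)\in\{0,1\}^2$, and
\[
Y=X_1\oplus X_2,\qquad Z=X_2\oplus Y,
\]
with $\Pa(Y)=\{X\}$ and $\Pa(Z)=\{X,Y\}$. Put $\pi(X)=\{x,x'\}$, $\pi(Y)=\{y\}$ and $\pi(Z)=\{z\}$, and let $\tau$ consist of identities. Since $\MH$ merely groups $x$ and $x'$ together, this is a constructive abstraction.

Here $\alpha$ agrees with $\pi$, so $\pi$ is extra-simple. It is full, since $x$ and $x'$ have edges to $y$, and $y$ has an edge to $z$. It is not directly full, since the only path from $x$ to $z$ passes through $y$.

There is indeed no mechanism-level extension for the cd type. Any candidate $F(c_X)$ is a diagram $\emptyset\to\{x,x'\}$, and so contains a box labelled $x$. The diagram $N_H(\{Y\},\{Z\})$ contains $c_X$, so its image under $F$ also contains a box labelled $x$. But the boxes of $N_L(\{y\},\{z\})$ are just $x'$ and $z$. Hence \eqref{eq:square} fails.
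\end{example}

The argument in \cite[App.~A.1]{LT26} infers from fullness that the diagrams $F(c_X)$ discard none of their inputs, whereas above $N_Z$ discards $x$. One might try to repair this by requiring outright that each $N_X$ read every wire of $\pi(\Pa(X)\setminus\Vin_H)$. That condition is too strong.

\begin{example}[Discarded inputs can be harmless]
Let $G_L$ be the chain $x\to x'\to y$ and let $G_H$ be $X\to Y$, without inputs and with all variables as outputs. Put $\pi(X)=\{x,x'\}$ and $\pi(Y)=\{y\}$. Given any model of $G_L$, grouping $x$ and $x'$ yields a constructive abstraction. The partition is extra-simple and directly full, so by Theorem~\ref{thm:main} the abstraction is mechanism-level for the cd type. Yet $N_Y$ discards $x$.
\end{example}

\begin{remark}\label{rem:survives}
Suppose that items (2) and (3) of Theorem~\ref{thm:main} are read, for the cd type, with fullness as in \cite{LT26}. Then (1) still implies both, since direct fullness implies fullness. They also remain equivalent to each other. Indeed they place the same conditions on $\pi$, and for extra-simple $\pi$ the Markov case of the theorem shows that \eqref{eq:consistency} is equivalent to \eqref{eq:natural} with $F(c_X)=N_X$. Both are equations in $\catC$ which do not depend on the structure type. So the only implications lost are those from (2) and (3) to (1), and Example~\ref{ex:counter} refutes these.
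\end{remark}

\end{document}
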